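\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,esint,enumitem}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\pol}{\mathsf{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Relaxation gaps and exact measure-valued formulations for the optimal control of semilinear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Occupation measures turn the optimal control of a nonlinear partial differential equation into a linear program that the moment-sum-of-squares hierarchy can approximate. For semilinear parabolic equations without control, this program was recently shown to have no relaxation gap, and a superposition principle was proposed as the route to the controlled case. In this paper, we show that this principle is false and prove a statement that replaces it. For every non-affine reaction term and every $k$, we construct a quadratic tracking problem with a gap that persists when the measures record the solution and any of its derivatives at $k$ points and all valid affine identities are imposed. On the other hand, every problem with uniformly bounded states and a control weight $\gamma>0$ is solved exactly by one linear program on $k$-point measures, and the occupation measures it selects are superpositions of global minimizers. In space dimension $n$, it suffices to take $k=O(\gamma^{-(n+2)/2})$, and polynomial growth in $1/\gamma$ is necessary. Exactness at a finite order also holds for the periodic Navier--Stokes equations.
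\end{abstract}

\section{Introduction}

The moment-sum-of-squares (moment-SOS) hierarchy solves linear programs on measures through a sequence of semidefinite programs \cite{Las}. It reaches optimal control through occupation measures, first for ordinary differential equations \cite{LHPT} and then for nonlinear partial differential equations (PDEs) \cite{KHL}. Its lower bounds converge to the value of the linear program. If that value is below the optimal cost, there is a \emph{relaxation gap}, and raising the degree of the hierarchy cannot remove it.

Gaps are known to be absent for convex problems \cite{HKKR}, for scalar first-order problems that are convex in the gradient \cite{KR}, and for scalar conservation laws with entropy inequalities \cite{MWHL}. They are also absent for quasi-dissipative evolution equations, if the measures are allowed to live on a function space \cite{CHMS}. Variational problems with a gap were found in \cite{KR,FT}. Those examples concern measures that record a function and its gradient at one point.

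For reaction-diffusion equations with given data, Lebarb\'e, Flayac, Fourni\'e, Henrion and Korda \cite{LFFHK} proved that energy measure-valued solutions concentrate on the weak solution. They present this as a first step toward optimal control, where the method is already used and the existence of a gap was left open \cite{LFFHK0}. They propose to add a control variable and prove a superposition principle, and they name the Navier--Stokes equations as a further target.

We settle this question for distributed controls. Our first result is that \emph{no fixed number of points and derivatives removes the gap}. This holds for every non-affine reaction term, on every domain, with a quadratic tracking cost. Our second result is that \emph{each problem with a positive control weight has no gap once finitely many points are used}. The exact linear program is posed on a finite-dimensional set, involves only the state and the control, and requires neither small data nor a unique or nondegenerate minimizer. The second result also covers the Navier--Stokes equations.

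Several ingredients come from earlier work. The $k$-point measures are a time-space version of the correlation measures of Fjordholm, Lanthaler and Mishra \cite{FLM}, and a continuous analogue of the Sherali--Adams hierarchy \cite{SA}. The counterexample starts from the sum-of-squares lower bound of Grigoriev and Laurent \cite{Gri,Lau} and from standard planar spin gadgets \cite{Bar,McC}. The new step is to force a heat equation to carry these spins using only two moments of its solution. The exactness proof draws on rounding by conditioning \cite{BRS}, on determining nodes and nudging \cite{FoT,AOT}, and on the fact that a small adjoint state certifies global optimality \cite{ADH}. The new step is a comparison between two samples of the same measure, which turns an approximate rounding into an exact one.

Section \ref{sec:not} fixes the notations and Section \ref{sec:pb} describes the control problem. Section \ref{sec:mv} defines the relaxations and ends with Theorems \ref{thm:gap} and \ref{thm:exact}, which are proved in Sections \ref{sec:gap} and \ref{sec:exact}. Section \ref{sec:occ} draws the consequences for the existing relaxations and for the moment-SOS hierarchy, and Section \ref{sec:con} concludes. The kernel estimates are proved in Appendix \ref{app}.

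\section{Notations}\label{sec:not}

We write $Q=(0,T)\times\Omega$, $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$. A point of $Q$ is denoted by $z=(t,x)$, and $d(z,z')=\max(|t-t'|^{1/2},|x-x'|)$ is the parabolic distance. The symbol $\fint$ denotes the average over $Q$, and $\|g\|^2=\fint|g|^2$. In convolutions, functions on $Q$ are extended by zero, and $\check\Gamma(z)=\Gamma(-z)$. A Young measure $\nu=(\nu_z)_{z\in Q}$ is a measurable family of probability measures, and $\inner{\nu}{g}$ is the function $z\mapsto\int g\ud\nu_z$. The letter $C$ denotes constants that may change from line to line. They never depend on the order $k$ or on the weight $\gamma$ introduced below.

\section{Problem formulation}\label{sec:pb}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain, and let $y_0$ be H\"older continuous on $\overline\Omega$ and zero on $\partial\Omega$. We consider the scalar equation
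\begin{equation}\label{eq:rd}
Ly=f(z,y)+u\ \text{ in }Q,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0,\cdot)=y_0 .
\end{equation}
We also consider, on the torus $\Omega=\mathbb T^n$ with $n\in\{2,3\}$ and for a H\"older continuous divergence-free $y_0$, the Navier--Stokes equations
\begin{equation}\label{eq:ns}
Ly+\dv(y\otimes y)+\nabla\mathsf p=u,\qquad \dv y=0,\qquad y(0,\cdot)=y_0 .
\end{equation}
Both are understood in the integral form
\begin{equation}\label{eq:mild}
y=y^0+G\bigl(f(\cdot,y)+u\bigr),\qquad y^0=e^{t\Delta}y_0,\qquad (Gg)(z)=\int_QG(z,\zeta)g(\zeta)\ud\zeta .
\end{equation}
For \eqref{eq:rd}, $G$ is the Dirichlet heat kernel. For \eqref{eq:ns}, we set $f(y)=(0,y\otimes y)$, identify $u$ with $(u,0)$, and let $G(g_1,g_2)=\int_0^te^{(t-s)\Delta}\mathbb P(g_1-\dv g_2)\ud s$, where $\mathbb P$ is the Leray projector.

The set of admissible controls is $\U=\{u:u_-\le u\le u_+\}$, where $u_-\le u_+$ are bounded Borel functions and the inequalities are componentwise. We give $\U$ the weak $L^2$ topology, for which it is compact and metrizable. For $0<\gamma\le1$, the optimal control problem is
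\begin{equation}\label{eq:ocp}
J^*=\min_{u\in\U}J(u),\qquad J(u)=\fint c(z,y_u,u),\qquad c(z,y,u)=\ell(z,y)+b(z)\cdot u+\frac\gamma2|u|^2,
\end{equation}
where $y_u$ solves \eqref{eq:mild}. We call the functions $y_u$, $u\in\U$, the \emph{states}.

\begin{assumption}\label{as:1}
There is a compact convex set $\bm Y$ such that, for every $u\in\U$, equation \eqref{eq:mild} has a solution $y_u$ with values in $\bm Y$.
\end{assumption}

\begin{assumption}\label{as:2}
The functions $f$ and $\ell$ are Borel in $z$ and $C^2$ in $y$. A constant $M\ge1$ bounds $\bm Y$, the admissible controls, $b$, and the functions $f,\ell$ and their first two $y$-derivatives on $Q\times\bm Y$.
\end{assumption}

\begin{remark}
Assumption \ref{as:1} is the controlled counterpart of the existence assumption of \cite{LFFHK}. It holds for \eqref{eq:rd} when $yf(z,y)\le C(1+y^2)$, and for \eqref{eq:ns} when $n=2$. For \eqref{eq:ns} with $n=3$, it is a regularity hypothesis. No convexity of $\ell$ is assumed.
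\end{remark}

The next proposition collects the properties of $G$ that we need. We set $\alpha=1/2$ for \eqref{eq:rd} and $\alpha=3$ for \eqref{eq:ns}.

\begin{proposition}[Kernel estimates]\label{prop:ker}\
\begin{enumerate}[label=(\roman*)]
\item There are integrable functions $\Gamma,\Gamma'\ge0$ such that $|G(z,\zeta)|\le\Gamma(z-\zeta)$ and, for bounded $w$ and $g$, the inequality $|w|\le\Gamma*(M|w|+|g|)$ on $Q$ implies $|w|\le\Gamma'*|g|$. The same implication holds for $\check\Gamma,\check\Gamma'$. Linear equations $p=G^*(Vp+g)$ with $|V|\le M$ have a unique bounded solution.
\item The function $y^0$ is H\"older continuous, and $G$ is bounded from $L^\infty(Q)$ to a H\"older space on $\overline Q$.
\item For every $\theta>0$ there is $h_\theta>0$, independent of $\gamma$, with the following property. There is $\Gamma_\theta\ge0$ with $\int\Gamma_\theta\le\theta$ such that, if $g$ is bounded, $w=Gg$ and $d(z,z')\le h_\theta\gamma^\alpha$, then
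\begin{equation}\label{eq:osc}
|w(z)-w(z')|^2\le(\Gamma_\theta*e)(z)+(\Gamma_\theta*e)(z'),\qquad e=|w|^2+\gamma^2|g|^2 .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

By (i), $y_u$ is unique and $\|y_u-y_{u'}\|\le C\|u-u'\|$. By (ii), we can fix an integer $q\ge1$ and a constant $C_0$, depending only on $\Omega,T,y_0,M$, such that every state satisfies
\begin{equation}\label{eq:hold}
|y_u(z)-y_u(z')|^{2q}\le C_0|z-z'|^2 .
\end{equation}
The Arzel\`a--Ascoli theorem and uniqueness show that $u\mapsto y_u$ is continuous from $\U$ to $C(\overline Q)$. Hence the states form a compact set and the minimum in \eqref{eq:ocp} is attained.

\section{Measure-valued solutions}\label{sec:mv}

Let $\bm K=\{\xi=(z,y,u):z\in\overline Q,\ y\in\bm Y,\ u_-(z)\le u\le u_+(z)\}$. The occupation measure $\mu_u$ of a control $u$ is the law of $(z,y_u(z),u(z))$ when $z$ is uniform on $Q$. Observing the same trajectory at $k$ independent points gives $\mu_u^{\otimes k}$. The following definition lists linear constraints satisfied by these measures.

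\begin{definition}[$k$-point solution]\label{def:k}
A \emph{$k$-point solution} is a probability measure $\mu$ on $\bm K^k$, invariant under permutations of the points $\xi_i=(z_i,y_i,u_i)$, such that
\begin{subequations}
\begin{gather}
\int\Bigl(\phi(z_1)-\fint\phi\Bigr)g\ud\mu=0,\label{eq:a}\\
\int\Bigl[\phi(z_1)\cdot\bigl(y_1-y^0(z_1)\bigr)-(G^*\phi)(z_1)\cdot\bigl(f(z_1,y_1)+u_1\bigr)\Bigr]g\ud\mu=0\label{eq:b}
\end{gather}
for all bounded Borel functions $\phi(z)$ and $g(\xi_2,\dots,\xi_k)$, and, if $k\ge2$,
\begin{equation}\label{eq:c}
|y_1-y_2|^{2q}\le C_0|z_1-z_2|^2\qquad\mu\text{-a.e.}
\end{equation}
\end{subequations}
We denote by $J_k$ the infimum of $\int c(\xi_1)\ud\mu$ over all $k$-point solutions.
\end{definition}

Constraint \eqref{eq:b} is the weak formulation of the PDE at the first point, with the other points as parameters. Clearly $J_1\le J_2\le\dots\le J^*$.

One can strengthen this relaxation with derivative variables, boundary measures and energy identities. To treat all such variants together, we use the following notion.

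\begin{definition}[Signed superposition]\label{def:signed}
A \emph{signed superposition} is a finite family of controls $u_\tau\in\U$ with states $y_\tau\in C^\infty(\overline Q)$, together with real weights $\pi_\tau$ of sum one. We write $\tE F=\sum_\tau\pi_\tau F(\tau)$. A function $F(\tau)$ is \emph{$k$-local} if it is determined by the Taylor series of $y_\tau$ at some $k$ fixed points of $\overline Q$. The signed superposition is \emph{positive of order $k$} if
\begin{equation}\label{eq:pos}
\tE[F_0F_1^2]\ge0
\end{equation}
whenever $F_0\ge0$ is $k$-local and $F_1$ is a sum of $k$-local functions.
\end{definition}

Taking $F_1=1$ shows that $\tE[\mu_{u_\tau}^{\otimes k}]$ is then a nonnegative measure, hence a $k$-point solution. We can now state the main results.

\begin{theorem}[A gap at every order]\label{thm:gap}
Consider \eqref{eq:rd} with $y_0=0$ and a non-affine reaction term $f=f(y)\in C^3(\R)$. There are $\bm Y$, $M$ and $C$ such that the following holds for every $k\ge2$. There exist continuous bounds $u_\pm$, functions $a,b\in C_c^\infty(Q)$ bounded by one, and a signed superposition, positive of order $k$, such that for every $0<\gamma\le k^{-C}$ the problem with
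\begin{equation}\label{eq:track}
c(z,y,u)=a(z)y+b(z)u+\frac\gamma2(y^2+u^2)
\end{equation}
satisfies Assumptions \ref{as:1} and \ref{as:2}, and
\[
J_k\le\tE[J(u_\tau)]\le J^*-k^{-C}.
\]
\end{theorem}

\begin{theorem}[Exactness at a finite order]\label{thm:exact}
Consider \eqref{eq:rd} or \eqref{eq:ns} under Assumptions \ref{as:1} and \ref{as:2}. There is a constant $C$, depending only on $\Omega,T,y_0,M$, such that
\[
J_k=J^*\qquad\text{for all }k\ge C\gamma^{-\alpha(n+2)} .
\]
For such $k$, the marginal of any optimal $k$-point solution on $j=\lceil k/2\rceil$ points equals $\int\mu_u^{\otimes j}\ud\pi(u)$, where $\pi$ is a probability measure on the global minimizers of \eqref{eq:ocp}.
\end{theorem}

\begin{remark}
Up to a function of $z$, \eqref{eq:track} is the tracking cost $\frac\gamma2(|y-y_d|^2+|u-u_d|^2)$ with $y_d=-a/\gamma$ and $u_d=-b/\gamma$. If $f$ is affine, Jensen's inequality gives $J_1=J^*$ for such costs, as in \cite{HKKR}. Thus a fixed order is exact for all tracking problems if and only if $f$ is affine. For non-affine $f$ and small $\gamma$, the worst-case order needed for exactness, among problems with the bound $M$ of Theorem \ref{thm:gap}, lies between $\gamma^{-1/C}$ and $C\gamma^{-(n+2)/2}$.
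\end{remark}

\section{Proof of Theorem \ref{thm:gap}}\label{sec:gap}

In this section, $\pol$ denotes a bound of the form $k^C$, which may change from line to line. We use the following theorem of Grigoriev \cite{Gri} and Laurent \cite[Theorem 6]{Lau}; see also \cite[Section 1.1]{KM}. For every odd $m\ge3$, there are real weights $\pi_\tau$, $\tau\in\{\pm1\}^m$, of sum one, such that
\begin{equation}\label{eq:GL}
\tE\bigl[(\tau_1+\dots+\tau_m)^2\bigr]=0\qquad\text{and}\qquad\tE[F^2]\ge0\ \text{ if }\deg F\le\frac{m-1}2 .
\end{equation}
The references give a linear functional on polynomials of degree less than $m$, and any linear extension to all functions on the cube provides the weights.

We take $m=16k+1$. A function of at most $4k$ coordinates is a polynomial of degree at most $4k$. Applying \eqref{eq:GL} to $\sqrt{F_0}\,F_1$ shows that \eqref{eq:pos} holds if $F_0\ge0$ is such a function and $F_1$ is a sum of such functions. In particular, $\tE$ acts as a true expectation on the functions of any $4k$ given coordinates.

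The first step transfers \eqref{eq:GL} to a planar lattice. Let $\mathbb L=\{(i,j)\in\mathbb Z^2:i+j\text{ even}\}$, and write $\iota\sim\iota'$ if both coordinates of these sites differ by one. This graph is isomorphic to the square grid.

\begin{lemma}\label{lem:grid}
There are a set $I\subset\mathbb L\cap[-\pol,\pol]^2$, functions $s_\iota\colon\{\pm1\}^m\to\{\pm1\}$, $\iota\in I$, each depending on at most two coordinates, and a polynomial
\[
H(\sigma)=H_0+\sum_{\iota}H_\iota\sigma_\iota+\sum_{\iota\sim\iota'}H_{\iota\iota'}\sigma_\iota\sigma_{\iota'}
\]
with coefficients bounded by $\pol$, such that $H\ge1$ on $[-1,1]^I$ and $\tE[H(s(\tau))]=0$.
\end{lemma}
\begin{proof}
Draw the complete graph on $\tau_1,\dots,\tau_m$ with straight segments, no three of which share an interior point. Along the segment from $\tau_i$ to $\tau_j$, $i<j$, propagate the value $\tau_i$ by copy relations $\sigma=\sigma'$ up to a last variable $\tau_{ij}$ adjacent to $\tau_j$. At each crossing, insert five variables with values in $\{\pm1\}$: two inputs $\sigma_1,\sigma_2$, two outputs $\sigma_1',\sigma_2'$, and a center $\sigma_0$. Impose
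\[
\sigma_2'\sigma_1\sigma_0=\sigma_1\sigma_2\sigma_0=\sigma_2\sigma_1'\sigma_0=1 .
\]
These relations say that $\sigma_0=\sigma_1\sigma_2$, $\sigma_1'=\sigma_1$ and $\sigma_2'=\sigma_2$. The three triangles form a fan around $\sigma_0$ with outer vertices in the order $\sigma_2',\sigma_1,\sigma_2,\sigma_1'$, so the crossing is removed.

To a copy relation we attach the penalty $(\sigma-\sigma')^2$. To a relation $\sigma\sigma'\sigma''=1$ we attach $(\sigma+\sigma'+\sigma''-2\hat\sigma-1)^2$, where $\hat\sigma\in\{\pm1\}$ is a new variable placed inside the triangle. For each $\tau$, exactly one assignment makes all penalties vanish, and in it every variable depends on at most two coordinates of $\tau$. Set
\[
H'=m+2\sum_{i<j}\tau_{ij}\tau_j+m^2\times(\text{sum of the penalties}),
\]
with the square of every variable replaced by one. If all penalties vanish, then $H'=(\sum\tau_i)^2\ge1$, because $m$ is odd. At the other vertices of the cube, $H'\ge4m^2-m^2$.

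The interaction graph of $H'$ is planar and has $O(m^4)$ vertices. It is therefore a minor of a square grid of side $O(m^4)$ \cite{RST}. Replace each variable by the connected set of sites that represents it. Assign each linear term to one of these sites and each product to an edge joining the two corresponding sets. Add copy penalties on the edges inside each set, weighted by the sum of the absolute values of the coefficients of $H'$.

After squares are again replaced by one, the resulting polynomial $H$ is at least one on $\{\pm1\}^I$. It is affine in each variable, so it is at least one on $[-1,1]^I$. The assignment $s(\tau)$ with vanishing penalties gives $H(s(\tau))=(\sum\tau_i)^2$, and \eqref{eq:GL} concludes the proof.
\end{proof}

Next, we attach a pulse to each site. Write $x=(x_1,x')$ and let $0<\delta<1/10$. We choose three profiles with values in $[0,1]$:
\begin{itemize}
\item $\chi\in C_c^\infty((-4,4))$ is even, equal to one on $[-3,3]$, and nondecreasing on $[-4,0]$;
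\item $\varphi$ is the convolution of $x_1\mapsto\min(1,(2-|x_1|)_+)$ with a standard even mollifier supported in $(-\delta,\delta)$;
\item $\omega\in C_c^\infty(\R^{n-1})$ is equal to one on $[-1,1]^{n-1}$, and is omitted if $n=1$.
\end{itemize}
For $\iota=(i,j)$, let $\psi_\iota(t,x)=\chi(t-4j)\varphi(x_1-3i)\omega(x')$, and define
\[
w_\tau=\sum_{\iota\in I}s_\iota(\tau)\psi_\iota,\qquad\varrho=\sum_{\iota\in I}|L\psi_\iota| .
\]
Then $|Lw_\tau|\le\varrho\le C/\delta$, and the integral of $\varrho$ over any unit cube is bounded independently of $\delta$. Each point belongs to the supports of at most two pulses, so the Taylor series of $w_\tau$ at a point depends on at most four coordinates of $\tau$. In particular, $0\le\tE[w_\tau^2]\le4$. Let $O$ be an open cube of side at most $\pol$ containing the unit neighborhoods of all the supports.

The next lemma is the core of the proof. It shows that no true mixture of solutions has the first two moments of $w_\tau$.

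\begin{lemma}\label{lem:rigid}
There is $\delta\ge1/\pol$ with the following property. If $w$ is a random bounded function on $O$, with finitely many realizations, such that $|Lw|\le\varrho$, then
\begin{equation}\label{eq:rigid}
\|\E w-\tE w_\tau\|_{L^1(O)}+\|\E w^2-\tE w_\tau^2\|_{L^1(O)}>\delta^5 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:rigid} fails. The constants below do not depend on $\delta$. By interior regularity, we may use the identity
\begin{equation}\label{eq:en}
2|\nabla w|^2+L(w^2)=2wLw .
\end{equation}

\emph{Step 1: each site carries a number in $[-1,1]$.} Translate a site $\iota\in I$ to the origin. On $B=(-4,3)\times(-1+\delta,1-\delta)^n$, we have $w_\tau=s_\iota\chi$, $\tE w_\tau^2=\chi^2$ and $\varrho=\chi'\ge0$. Multiply \eqref{eq:en} by $\chi$ and use $2\chi|w|=w^2+\chi^2-(|w|-\chi)^2$. This gives, on $B$,
\[
2\chi|\nabla w|^2+\chi'(|w|-\chi)^2\le\chi'(w^2-\chi^2)-\chi L(w^2-\chi^2).
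\]
Fix an interval $[t_0,t_1]\subset(-4,-3)$ on which $\chi$ and $\chi'$ are positive. Take expectations and integrate against a cutoff supported in $B$ and equal to one on $B'=(t_0,5/2)\times(-1+2\delta,1-2\delta)^n$. Moving $L$ onto the cutoff, we obtain
\begin{equation}\label{eq:s1}
\E\int_{B'}|\nabla w|^2+\E\int_{B'\cap\{t<t_1\}}(|w|-\chi)^2\le C\delta^{-2}\delta^5\le C\delta .
\end{equation}
Let $\overline w(t)$ be the average of $w(t,\cdot)$ against a fixed smooth probability density supported in $(-1/2,1/2)^n$. With spatial norms taken on that cube, $|\overline w'|\le\chi'+C\|\nabla w(t,\cdot)\|_{L^2}$. Hence, for $t_0<t<t_1$,
\[
|\overline w(0)|-1\le C\bigl\||w(t,\cdot)|-\chi(t)\bigr\|_{L^2}+C\|\nabla w\|_{L^2(B')} .
\]
Let $\sigma_\iota$ be the point of $[-1,1]$ nearest to $\overline w(0)$. Averaging over $t$ and using \eqref{eq:s1} gives $\E|\overline w(0)-\sigma_\iota|^2\le C\delta$. Since $\chi'=0$ for $|t|<5/2$, the bound on $\overline w'$ and the Poincar\'e inequality yield
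\begin{equation}\label{eq:plateau}
\E\int_{B'\cap\{|t|<5/2\}}\bigl(|w-\sigma_\iota|^2+|\nabla w|^2\bigr)\le C\delta .
\end{equation}
On this set, $\tE w_\tau=\tE s_\iota$ and $\tE w_\tau^2=1$. Comparing moments, we find
\begin{equation}\label{eq:m1}
|\E\sigma_\iota-\tE s_\iota|+|\E\sigma_\iota^2-1|\le C\delta^{1/2}.
\end{equation}

\emph{Step 2: $w$ is nearly affine between neighbors.} Translate an edge of $I$ so that it joins $\iota=(0,0)$ to $\iota'=(1,\pm1)$. On the set where $\pm t\in(1,3)$, $x_1\in(1+\delta,2-\delta)$ and $x'\in(-1,1)^{n-1}$, we have
\[
\varrho=0,\qquad w_\tau=(2-x_1)s_\iota+(x_1-1)s_{\iota'} .
\]
There, $w$ solves the heat equation, so $L^2(w^2)=4|\nabla^2w|^2$, whereas $L^2(w_\tau^2)=0$. Thus $4\E|\nabla^2w|^2=L^2(\E w^2-\tE w_\tau^2)$. Denote by $B(x_-,x_+)$ the box where $\pm t\in(3/2,5/2)$, $x_1\in(x_-,x_+)$ and $x'\in(-1/2,1/2)^{n-1}$. Integration against a cutoff gives
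\begin{equation}\label{eq:hess}
\E\int_{B(1+2\delta,2-2\delta)}|\nabla^2w|^2\le C\delta^{-4}\delta^5=C\delta .
\end{equation}
The right-hand side of \eqref{eq:en} is at most $\varrho(1+w^2)$ everywhere. Integrating against a fixed cutoff, and using the bounds on $\varrho$ and $\tE w_\tau^2$, we also get
\begin{equation}\label{eq:grad}
\E\int_{B(0,3)}|\nabla w|^2\le C+C\delta^{-1}\delta^5\le C .
\end{equation}

Now fix $(t,x')$ and follow $w$ along $x_1\in(0,3)$. Its values at $1-2\delta$ and $2+2\delta$ differ from $\sigma_\iota$ and $\sigma_{\iota'}$ by at most $C$ times the $H^1$ norms controlled by \eqref{eq:plateau}. Crossing either layer of width $4\delta$ changes $w$ by at most $2\delta^{1/2}\|\partial_1w\|_{L^2(0,3)}$. On $(1+2\delta,2-2\delta)$, the function $w$ differs from its affine interpolant by at most $C\|\partial_1^2w\|_{L^2}$. Therefore \eqref{eq:plateau}, \eqref{eq:hess} and \eqref{eq:grad} imply
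\[
\E\int_{B(5/4,7/4)}\bigl|w-(2-x_1)\sigma_\iota-(x_1-1)\sigma_{\iota'}\bigr|^2\le C\delta .
\]
Comparing second moments on this box and using \eqref{eq:m1}, we obtain
\begin{equation}\label{eq:m2}
\bigl|\E[\sigma_\iota\sigma_{\iota'}]-\tE[s_\iota s_{\iota'}]\bigr|\le C\delta^{1/2}.
\end{equation}

\emph{Step 3: conclusion.} Lemma \ref{lem:grid}, \eqref{eq:m1} and \eqref{eq:m2} give
\[
1\le\E H(\sigma)\le\tE H(s)+\pol\delta^{1/2}=\pol\delta^{1/2}.
\]
This is false when $\delta$ is a sufficiently large negative power of $k$.
\end{proof}

We fix this $\delta$ and insert the construction into the nonlinear equation. Choose $y_*\in\R$ with $f''(y_*)\ne0$ and a function $\overline y\in C_c^\infty(Q)$ equal to $y_*$ on a fixed ball. Set $\overline u=L\overline y-f(\overline y)$ and $\bm Y=[-\|\overline y\|_\infty-1,\|\overline y\|_\infty+1]$. Let $\Phi(t,x)=z_*+(r^2t,rx)$ map $O$ into that ball, with $1/\pol\le r\le1$. For a function $w$ on $O$, define $\mathcal Sw=e^{f'(y_*)t}\,w\circ\Phi^{-1}$ on $\Phi(O)$ and $\mathcal Sw=0$ elsewhere. On $\Phi(O)$, we have $(L-f'(y_*))\mathcal Sw=r^{-2}\mathcal SLw$. For small $\varepsilon>0$, set
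\[
y_\tau=\overline y+\varepsilon\mathcal Sw_\tau,\qquad u_\tau=Ly_\tau-f(y_\tau),\qquad u_\pm=\overline u\pm\bigl(\varepsilon r^{-2}\mathcal S\varrho+C_1\varepsilon^2\bigr).
\]
By Taylor's formula, $u_\tau\in\U$ for a suitable constant $C_1$.

If $f$ is extended outside $\bm Y$ as a Lipschitz function, the maximum principle gives, for all $u\in\U$,
\begin{equation}\label{eq:small}
\|y_u-\overline y\|_\infty\le C\|u-\overline u\|_\infty\le\pol\varepsilon .
\end{equation}
For $\varepsilon\le1/\pol$, the states therefore stay in $\bm Y$ and the extension plays no role. So Assumption \ref{as:1} holds, and the controls are bounded independently of $k$. A $k$-local function depends on at most $4k$ coordinates of $\tau$. Hence $(u_\tau,\pi_\tau)$ is a signed superposition, positive of order $k$.

\begin{lemma}\label{lem:sep}
There is $\varepsilon\ge1/\pol$ such that every random control $u\in\U$ with finitely many realizations satisfies
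\begin{equation}\label{eq:sep}
\|\E y_u-\tE y_\tau\|_{L^1(Q)}+\|\E f(y_u)-\tE f(y_\tau)\|_{L^1(Q)}\ge\varepsilon^3 .
\end{equation}
\end{lemma}
\begin{proof}
Here $\pol$ does not depend on $\varepsilon$. Define $\hat w$ on $O$ by $y_u=y_*+\varepsilon\mathcal S\hat w$. By \eqref{eq:small} and the equation, $|\hat w|\le\pol$ and $|L\hat w|\le\varrho+\pol\varepsilon$. Subtract from $\hat w$ the heat potential of the part of $L\hat w$ that exceeds the range $[-\varrho,\varrho]$. This gives $w$ with $|Lw|\le\varrho$ and $|w-\hat w|\le\pol\varepsilon$. On $\Phi(O)$,
\[
f(y_u)=f(y_*)+f'(y_*)(y_u-y_*)+\tfrac12f''(y_*)\varepsilon^2(\mathcal S\hat w)^2+O(\pol\varepsilon^3).
\]
The same expansion holds for $y_\tau$ and $w_\tau$. Its remainder at a point is $1$-local, so the bound on the remainder is preserved by $\tE$. If \eqref{eq:sep} fails, it follows that the left-hand side of \eqref{eq:rigid} is at most $\pol\varepsilon$. This contradicts Lemma \ref{lem:rigid} when $\varepsilon$ is a sufficiently large negative power of $k$.
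\end{proof}

By Lemma \ref{lem:sep} and the Hahn--Banach theorem in $L^1(Q)^2$, there are $a_1,a_2\in L^\infty(Q)$, bounded by one, such that
\begin{equation}\label{eq:HB}
\int_Q\bigl(a_1y_u+a_2f(y_u)\bigr)\ge\int_Q\bigl(a_1\tE y_\tau+a_2\tE f(y_\tau)\bigr)+\varepsilon^3\qquad\text{for all }u\in\U .
\end{equation}
The functions $y_u$, $f(y_u)$, $\tE y_\tau$ and $\tE f(y_\tau)$ are uniformly bounded and uniformly H\"older continuous, by \eqref{eq:hold} and positivity of order two. Set $a_1,a_2$ to zero within distance $2\eta$ of $\partial Q$ and mollify them at scale $\eta$. Each side of \eqref{eq:HB} changes by at most $C\eta^{1/q}$. For some $\eta\ge1/\pol$, we thus obtain \eqref{eq:HB} with margin $\varepsilon^3/2$, with $a_1,a_2\in C_c^\infty(Q)$, and with $|L^*a_2|\le\pol$.

The equation gives $\int_Qa_2f(y_u)=\int_Q(y_uL^*a_2-a_2u)$. Dividing $a_1+L^*a_2$ and $-a_2$ by a common power of $k$ yields $a,b\in C_c^\infty(Q)$, bounded by one, such that
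\[
\fint(ay_u+bu)\ge\tE\fint(ay_\tau+bu_\tau)+k^{-C'}\qquad\text{for all }u\in\U .
\]
Assumption \ref{as:2} holds for \eqref{eq:track} with $M$ independent of $k$ and $\gamma$. Adding $\frac\gamma2(y^2+u^2)$ to both integrands does not decrease the left-hand side. By positivity, it increases the right-hand side by at most $\gamma M^2$. Choosing $C$ with $(1+M^2)2^{C'-C}\le1$ completes the proof of Theorem \ref{thm:gap}. \qed

\begin{remark}
If $f$ is affine, take any $y_*$ and replace the moment $f(y)$ by $y^2$ in Lemma \ref{lem:sep}. The same proof shows that $\tE[\mu_{u_\tau}]$ is not a mixture of occupation measures of admissible controls. Thus superposition of feasible measures fails even for the linear heat equation.
\end{remark}

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

Let $\mu$ be a $k$-point solution, and regard $\xi_i=(Z_i,Y_i,U_i)$ as random variables with law $\mu$. We shall use $N$ of these points to construct a true control whose expected cost is at most that of $\mu$.

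We call a Young measure $\nu$ in the variables $(y,u)$, carried by $\bm K$, an \emph{mv solution} if
\[
\inner\nu y=y^0+G\inner{\nu}{f(\cdot,y)+u}.
\]
We identify its mean $\inner\nu y$ with the right-hand side, which is continuous. For a proper subset $S$ of $\{1,\dots,k\}$ and $j\notin S$, let $\nu^S_z$ be the conditional law of $(Y_j,U_j)$ given $\xi_S=(\xi_i)_{i\in S}$ and $Z_j=z$. By symmetry, it does not depend on $j$.

\begin{lemma}\label{lem:cond}\
\begin{enumerate}[label=(\roman*)]
\item The positions $Z_j$, $j\notin S$, are uniform, mutually independent and independent of $\xi_S$. If $S\subset S'$ are proper subsets, then $\E[\nu_z^{S'}\mid\xi_S,(Z_i)_{i\in S'}]=\nu^S_z$ for a.e. $z$.
\item Almost surely, $\nu^S$ is an mv solution. For $i\in S$ and a.e. $z$, the measure $\nu^S_z$ is carried by $\{|y-Y_i|\le C|z-Z_i|^{1/q}\}$. The mean $m^S$ of $\nu^S$ satisfies $m^S(Z_i)=Y_i$.
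\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:a} and symmetry, each $Z_j$ is uniform and independent of $(\xi_i)_{i\ne j}$. The first claim follows by induction. In particular, for $j\notin S'$, the positions indexed by $S'\setminus S$ are independent of $(\xi_S,\xi_j)$. The tower property then gives the second claim of (i).

For (ii), use \eqref{eq:b} with $g$ depending on $\xi_S$ and with $\phi$ in a countable dense set of continuous functions. This shows that $\nu^S$ is an mv solution. The support property is \eqref{eq:c}. It gives $|m^S(z)-Y_i|\le C|z-Z_i|^{1/q}$ almost everywhere, hence everywhere by continuity.
\end{proof}

We next introduce the optimality certificate. Let $\kappa\ge1$ be a constant, to be fixed in Lemma \ref{lem:pen}. Given $\hat u\in\U$ with state $\hat y$ and a bounded function $\lambda$, define the adjoint state $p$ by
\begin{equation}\label{eq:adj}
p=G^*\bigl(f_y(\cdot,\hat y)^Tp+\ell_y(\cdot,\hat y)-\kappa\lambda\bigr).
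\end{equation}

\begin{definition}[Calibrated pair]
Let $\Pi$ be the pointwise projection onto $[u_-,u_+]$. The pair $(\hat u,\lambda)$ is \emph{calibrated} if
\begin{equation}\label{eq:cal}
\hat u=\Pi\bigl(-(p+b)/\gamma\bigr)\qquad\text{and}\qquad M(1+\|p\|_\infty)\le\kappa/2 .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:cert}
Let $(\hat u,\lambda)$ be calibrated and let $\nu$ be an mv solution. With $r=y-\hat y(z)$ and $v=u-\hat u(z)$,
\[
\fint\inner\nu c-J(\hat u)\ge\fint\Bigl\langle\nu,\ \frac\gamma2|v|^2+\frac\kappa4|r|^2+\frac\kappa2|\lambda|^2-\frac\kappa2|r-\lambda|^2\Bigr\rangle .
\]
\end{lemma}
\begin{proof}
We have $\inner\nu r=G\inner{\nu}{f(\cdot,y)-f(\cdot,\hat y)+v}$. Multiply by $f_y^Tp+\ell_y-\kappa\lambda$, integrate and use \eqref{eq:adj}. Taylor's formula for $f$ and $\ell$ then gives, for any pair $(\hat u,\lambda)$,
\begin{equation}\label{eq:id}
\fint\inner\nu c-J(\hat u)=\fint\Bigl\langle\nu,\ (\gamma\hat u+b+p)\cdot v+\frac\gamma2|v|^2+\kappa\lambda\cdot r+\rho\Bigr\rangle,
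\end{equation}
where $|\rho|\le\frac M2(1+|p|)|r|^2$. By \eqref{eq:cal}, the first term is nonnegative and $\rho\ge-\frac\kappa4|r|^2$. It remains to write $2\lambda\cdot r=|r|^2+|\lambda|^2-|r-\lambda|^2$.
\end{proof}

\begin{lemma}\label{lem:pen}
There is $\kappa$, independent of $\gamma$, with the following property. If $\eta\in L^\infty(Q)$ is within uniform distance $\kappa^{-1/2}$ of some state, then
\[
J_\eta(u)=J(u)+\frac\kappa2\|y_u-\eta\|^2
\]
has a unique minimizer $u_\eta\in\U$. Denoting its state by $y_\eta$, the pair $(u_\eta,\eta-y_\eta)$ is calibrated, and $\eta\mapsto y_\eta$ is continuous in the uniform norm.
\end{lemma}
\begin{proof}
Let $\hat u$ be a minimizer and $\lambda=\eta-\hat y$. For the Dirac measure of a trajectory, \eqref{eq:id} gives
\[
J_\eta(u)-J_\eta(\hat u)=\fint(\gamma\hat u+b+p)\cdot(u-\hat u)+O(\|u-\hat u\|^2).
\]
Since $\U$ is convex, the projection formula in \eqref{eq:cal} follows.

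The cost $J$ is bounded uniformly in $\gamma\le1$. Comparison with the state close to $\eta$ therefore gives $\kappa\|\lambda\|^2\le C$. Also $|\lambda|\le2M+1$. By Proposition \ref{prop:ker}(i), $|p|\le\check\Gamma'*(M+\kappa|\lambda|)$. Splitting $\Gamma'$ at a height $s>0$, we get
\[
\frac{\|p\|_\infty}{\kappa}\le\frac C\kappa+C\int_{\{\Gamma'>s\}}\Gamma'+\frac{Cs}{\sqrt\kappa}.
\]
Taking $s$ large and then $\kappa$ large gives the second condition in \eqref{eq:cal}.

Lemma \ref{lem:cert} now yields $J_\eta(u)\ge J_\eta(\hat u)+\frac\gamma2\|u-\hat u\|^2+\frac\kappa4\|y_u-\hat y\|^2$, which proves uniqueness. Adding these inequalities for $\eta$ and $\eta'$ gives $\|y_\eta-y_{\eta'}\|\le2\|\eta-\eta'\|$. On the compact set of states, the $L^2$ and uniform topologies coincide, which proves continuity.
\end{proof}

Let $\theta>0$ be a small constant, to be fixed at the end, and let $h=h_\theta\gamma^\alpha$. We may decrease $h_\theta$ whenever needed. Partition $Q$ into $N\ge2$ cells $Q_1,\dots,Q_N$ of parabolic diameter at most $h$ and volume at least $h^{n+2}/C$. The Voronoi cells of a maximal $h/2$-separated set have these properties, since $\Omega$ is a Lipschitz domain or a torus. Thus
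\begin{equation}\label{eq:N}
N\le Ch^{-(n+2)} .
\end{equation}
A \emph{sample} is a point $A=(z_i,y_i)_{i\le N}$ of $\prod_i(\overline Q_i\times\bm Y)$. We say that $\hat u$ \emph{fits} $A$ if $(\hat u,\lambda)$ is calibrated for
\begin{equation}\label{eq:fit}
\lambda=\sum_{i=1}^N\bigl(y_i-y_{\hat u}(z_i)\bigr)\mathbf 1_{Q_i}.
\end{equation}

\begin{lemma}\label{lem:fit}
If $h$ is below a constant independent of $\gamma$ and $k>N$, there is a Borel map $A\mapsto u_A\in\U$ such that $u_A$ fits $A=(Z_i,Y_i)_{i\le N}$ almost surely on the event $\{Z_i\in Q_i\text{ for all }i\le N\}$.
\end{lemma}
\begin{proof}
Let $\eta_0=\sum_iY_i\mathbf 1_{Q_i}$ and $\nu=\nu^{\{1,\dots,N\}}$. By Lemma \ref{lem:cond}(ii), $|y-\eta_0(z)|\le Ch^{1/q}$ on the support of $\nu_z$. So the mean of $\nu$ solves \eqref{eq:mild} with the control $\inner\nu u\in\U$ and an additional source bounded by $Ch^{1/q}$. By Proposition \ref{prop:ker}(i), $\eta_0$ is within $Ch^{1/q}$ of the state of this control.

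For small $h$, Lemma \ref{lem:pen} therefore applies on the ball $\|\eta-\eta_0\|_\infty\le\kappa^{-1/2}/2$. The map
\[
\eta\longmapsto\eta_0+\sum_i\bigl(y_\eta-y_\eta(Z_i)\bigr)\mathbf 1_{Q_i}
\]
is continuous and has relatively compact range. By \eqref{eq:hold}, it sends the ball into itself. Schauder's theorem gives a fixed point $\eta$. For this point, $\eta-y_\eta$ has the form \eqref{eq:fit}, so $u_\eta$ fits $A$.

The solution $p\in L^\infty$ of \eqref{eq:adj} and \eqref{eq:fit} depends continuously on $(A,\hat u)$. Hence the pairs such that $\hat u$ fits $A$ form a closed subset of a compact metric space. The Kuratowski--Ryll-Nardzewski theorem provides a Borel selection.
\end{proof}

We denote by $y_A,\lambda_A,p_A$ the functions associated with $u_A$. Suppose now that $k\ge2N+1$. From here on, $\E$ is the expectation conditioned on the event
\[
\{Z_i\in Q_i\text{ and }Z_{N+i}\in Q_i\text{ for all }i\le N\},
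\]
which has positive probability. The first $N$ points give a sample $A$ and the next $N$ give a sample $B$. We write $\xi=(Z,Y,U)$ for the point $\xi_{2N+1}$.

By Lemma \ref{lem:cond}(i), the law of $\xi_S$ is affected only by the conditions on the positions indexed by $S$. In particular, $\xi$ keeps its law, and $(A,\xi)$ and $(B,\xi)$ have the same law. Moreover, $Z$ is uniform and independent of $(A,B)$. Define
\begin{align*}
R&=\E|Y-y_A(Z)|^2,& V&=\E|U-u_A(Z)|^2,\\
W&=\E\|\lambda_A\|^2,& D&=\E|Y-y_A(Z)-\lambda_A(Z)|^2 .
\end{align*}
These numbers are unchanged if $A$ is replaced by $B$. Lemma \ref{lem:cert}, applied to $\nu^{\{1,\dots,N\}}$, gives
\begin{equation}\label{eq:main}
\int c(\xi_1)\ud\mu-\E J(u_A)\ge\frac\gamma2V+\frac\kappa4R+\frac\kappa2W-\frac\kappa2D .
\end{equation}
To obtain exactness, we must show that $D$ is small \emph{relative} to the positive terms. The difficulty is that $y_A$ depends on the positions at which it is evaluated in \eqref{eq:fit}. The second sample removes this dependence.

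\begin{lemma}\label{lem:two}
For small $\theta$, we have $D\le C\theta(R+W+\gamma^2V)$, with $C$ independent of $\theta$.
\end{lemma}
\begin{proof}
Let $i(Z)$ be the index of the cell containing $Z$, and let $w=y_B-y_A$. By \eqref{eq:fit}, $D\le2D_1+2D_2$, where
\[
D_1=\E\bigl|\bigl(Y-y_B(Z)\bigr)-\bigl(Y_{i(Z)}-y_B(Z_{i(Z)})\bigr)\bigr|^2,\qquad D_2=\E|w(Z)-w(Z_{i(Z)})|^2 .
\]

\emph{Estimate of $D_1$.} Fix $i\le N$, and let $S_0=\{N+1,\dots,2N\}$ and $S=S_0\cup\{i,2N+1\}$. The set $S$ is proper because $N\ge2$. By Lemma \ref{lem:cond}(ii), the function
\[
m^S-y_B=G\inner{\nu^S}{f(\cdot,y)-f(\cdot,y_B)+u-u_B}
\]
takes the values $Y-y_B(Z)$ at $Z$ and $Y_i-y_B(Z_i)$ at $Z_i$. On the event $Z\in Q_i$, we apply \eqref{eq:osc} to it. By Jensen's inequality, the corresponding function $e$ satisfies
\[
e\le C\inner{\nu^S}{|y-y_B|^2+\gamma^2|u-u_B|^2}.
\]
The pair $(y_B,u_B)$ depends only on $\xi_{S_0}$. By Lemma \ref{lem:cond}(i), the conditional expectation of the right-hand side given $(Z,Z_i)$ is therefore the deterministic function
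\[
\overline e=C\,\E\inner{\nu^{S_0}}{|y-y_B|^2+\gamma^2|u-u_B|^2},\qquad\text{with}\quad\fint\overline e=C(R+\gamma^2V).
\]
Now sum over $i$. Both $Z$ and $Z_{i(Z)}$ are uniform on $Q$, so
\begin{equation}\label{eq:D1}
D_1\le2\fint\Gamma_\theta*\overline e\le C\theta(R+\gamma^2V).
\end{equation}

\emph{Estimate of $D_2$.} This estimate holds for each realization. Set
\[
\|g\|_h^2=\sum_i\frac{|Q_i|}{|Q|}\esssup_{Q_i}|g|^2,\qquad\Sigma=\sum_i\frac{|Q_i|}{|Q|}\sup_{z,z'\in Q_i}|w(z)-w(z')|^2 .
\]
Then $D_2\le\E\Sigma$ and $\|w\|_h^2\le2\|w\|^2+2\Sigma$. The cells have comparable volumes, and any translate of a cell meets at most $C$ cells. Hence translations are uniformly bounded for $\|\cdot\|_h$. For every integrable $K\ge0$, it follows that
\begin{equation}\label{eq:amal}
\|K*g\|_h\le C\|K\|_{L^1}\|g\|_h,\qquad\sum_i\frac{|Q_i|}{|Q|}\sup_{Q_i}K*|g|^2\le C\|K\|_{L^1}\|g\|_h^2 .
\end{equation}
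We have $w=Gg$ with $g=f(\cdot,y_B)-f(\cdot,y_A)+u_B-u_A$. The projection formula gives $\gamma|g|\le M|w|+|p_B-p_A|$. Subtracting the two adjoint equations, and using \eqref{eq:cal} and Proposition \ref{prop:ker}(i), we find
\[
|p_B-p_A|\le\kappa\,\check\Gamma'*\bigl(|w|+|\lambda_B-\lambda_A|\bigr).
\]
The function $\lambda_B-\lambda_A$ is constant on each cell, so its two norms $\|\cdot\|_h$ and $\|\cdot\|$ agree. By \eqref{eq:osc} and \eqref{eq:amal},
\[
\Sigma\le C\theta\bigl(\|w\|_h^2+\gamma^2\|g\|_h^2\bigr)\le C\theta\bigl(\|w\|^2+\Sigma+\|\lambda_B-\lambda_A\|^2\bigr).
\]
For small $\theta$, the term $\Sigma$ on the right is absorbed. Finally, $\E\|w\|^2=\E|w(Z)|^2\le4R$ and $\E\|\lambda_B-\lambda_A\|^2\le4W$. Thus $D_2\le C\theta(R+W)$, which together with \eqref{eq:D1} proves the lemma.
\end{proof}

Since $\gamma\le1$, we can fix $\theta$ independently of $\gamma$ so that \eqref{eq:main} and Lemma \ref{lem:two} give
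\begin{equation}\label{eq:final}
\int c(\xi_1)\ud\mu\ \ge\ \E J(u_A)+\frac\gamma4V+\frac\kappa8R\ \ge\ J^* .
\end{equation}
Hence $J_k=J^*$ for $k\ge2N+1$, and \eqref{eq:N} gives the stated bound on $k$.

If $\mu$ is optimal, \eqref{eq:final} shows that $u_A$ is almost surely a global minimizer and that $R=V=0$. Condition now only on $\{Z_i\in Q_i\text{ for all }i\le N\}$. This gives the same law for $(A,\xi)$ as above, and it leaves the law of $(\xi_j)_{j>N}$ under $\mu$ unchanged. By symmetry, $(Y_j,U_j)=(y_A(Z_j),u_A(Z_j))$ almost surely for every $j>N$. The positions $Z_j$, $j>N$, are uniform, mutually independent and independent of $A$. The marginal of $\mu$ on these points is therefore $\int\mu_u^{\otimes(k-N)}\ud\pi(u)$, where $\pi$ is the law of $u_A$. Since $k-N\ge\lceil k/2\rceil$, Theorem \ref{thm:exact} is proved. \qed

\section{Relation to occupation measure relaxations}\label{sec:occ}

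The formulations of \cite{KHL,LFFHK} use derivative variables and boundary measures, which do not appear in Definition \ref{def:k}. We first explain why Theorem \ref{thm:gap} applies to them.

Call a linear program a \emph{relaxation of order $k$} if it has the following form. Its unknowns are nonnegative measures. For a smooth admissible trajectory, each unknown is the image of a fixed measure on $\overline Q^{\,k}$ under a map that records the positions and any functions of the Taylor series of the state at these positions. The constraints are support conditions and affine identities that hold for all smooth admissible trajectories. The objective is affine and equals $J$ on these trajectories.

\begin{proposition}\label{prop:all}
For the problems of Theorem \ref{thm:gap}, every relaxation of order $k$ has value at most $J^*-k^{-C}$.
\end{proposition}
\begin{proof}
For each unknown, combine the measures generated by the trajectories $(y_\tau,u_\tau)$ with the weights $\pi_\tau$. The result is nonnegative by \eqref{eq:pos}. It satisfies the support conditions, and it satisfies the affine identities because the weights have sum one. Its cost is $\tE[J(u_\tau)]$.
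\end{proof}

The program of \cite{KHL} has order one. So does the energy measure-valued formulation of \cite{LFFHK} with $f+u$ in place of $f$, including its dissipation identity and the further identities suggested there. Both therefore have a gap. The factor $F_1^2$ in \eqref{eq:pos} shows that the gap also survives when the covariance kernels of local quantities are required to be positive semidefinite.

In the other direction, Theorem \ref{thm:exact} gives a convergent hierarchy in a fixed number of variables.

\begin{proposition}
Consider \eqref{eq:rd} on a box or a ball, under Assumptions \ref{as:1} and \ref{as:2}, with $f,\ell,b,u_\pm$ polynomial. Let $k$ be as in Theorem \ref{thm:exact}. Then $J^*$ is the value of a moment problem on a compact basic semialgebraic subset of $\R^{k(n+3)}$, and the associated moment-SOS lower bounds converge to $J^*$.
\end{proposition}
\begin{proof}
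The set $\bm K^k$ and the constraint \eqref{eq:c} are described by polynomial inequalities, to which we add a redundant ball constraint. By density, it suffices to impose symmetry and \eqref{eq:a} on polynomials.

In \eqref{eq:b}, it suffices to take $g$ polynomial and $\phi=L^*\psi$, where $\psi$ is a polynomial vanishing on $\partial\Omega$ and at $t=T$. Indeed, such $\psi$ approximate in $C^2$ the product of a Dirichlet eigenfunction with any smooth function of $t$ vanishing at $T$. So these $\phi$ are dense in $L^2(Q)$, where $G^*$ is bounded. For them $G^*\phi=\psi$, and by \eqref{eq:a} the constraint reads
\[
\int\Bigl[y_1L^*\psi(z_1)-\bigl(f(z_1,y_1)+u_1\bigr)\psi(z_1)-\frac1{|Q|}\int_\Omega y_0\,\psi(0,\cdot)\Bigr]g\ud\mu=0 .
\]
We obtain countably many linear moment equations for a probability measure on a compact set. For such problems, the moment-SOS bounds converge to the optimal value \cite[Chapter 4]{Las}, which is $J_k=J^*$.
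\end{proof}

\section{Conclusion}\label{sec:con}

The absence of a relaxation gap for semilinear parabolic equations does not survive the introduction of a control, and no fixed number of points or derivatives restores it. A superposition principle does hold for \emph{optimal} measures, at a finite order that is polynomial in the inverse of the control weight. This gives an exact linear formulation on a finite-dimensional set for non-convex control of reaction-diffusion and Navier--Stokes equations.

The exponents in our upper and lower bounds on the order do not match, and we have not tried to make the constants numerically useful. The counterexamples use control bounds that vary in time and space. Constant bounds in Theorem \ref{thm:gap}, and state constraints or the boundary control of \cite{LFFHK0} in Theorem \ref{thm:exact}, remain to be studied.

\appendix

\section{Proof of Proposition \ref{prop:ker}}\label{app}

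We first consider \eqref{eq:rd}. The Dirichlet heat kernel is nonnegative and bounded by the Gaussian kernel restricted to $0<t<T$, which we take as $\Gamma$. For $\Lambda\ge1$, let $G_\Lambda$ be the Dirichlet kernel of $L+\Lambda$. It is bounded by $e^{-\Lambda t}\Gamma$. If $|g|\le1$, then $w=G_\Lambda g$ vanishes on the parabolic boundary and satisfies $|w|\le1/\Lambda$ and $|Lw|\le2$.

Dilate space by $\Lambda^{1/2}$ and time by $\Lambda$. The dilated domains satisfy an exterior measure density condition uniformly in $\Lambda$. The local H\"older estimate up to the boundary for bounded solutions with bounded source \cite[Chapter III, Theorem 10.1]{LSU} therefore applies uniformly to $\Lambda w$. Taking the supremum over $g$, we obtain, for some $\beta>0$,
\begin{equation}\label{eq:L1}
\int_Q|G_\Lambda(z,\zeta)-G_\Lambda(z',\zeta)|\ud\zeta\le C\Lambda^{-1}\bigl(\Lambda^{1/2}d(z,z')\bigr)^\beta .
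\end{equation}
The same theorem shows that $y^0$ is H\"older continuous. If $w=Gg$, then $w=G_\Lambda(g+\Lambda w)$, and the choice $\Lambda=1$ proves (ii). For (iii), take $\Lambda=1/\gamma$ and note that $|g+\Lambda w|^2\le2\gamma^{-2}(|w|^2+\gamma^2|g|^2)$. The Cauchy--Schwarz inequality and \eqref{eq:L1} give \eqref{eq:osc} with
\[
\Gamma_\theta=2Ch_\theta^\beta\,\gamma^{-1}e^{-t/\gamma}\,\Gamma .
\]
Its integral is at most $2Ch_\theta^\beta$, which is below $\theta$ for small $h_\theta$.

We now consider \eqref{eq:ns}. The heat semigroup maps H\"older data to a H\"older function $y^0$. We have $e^{t\Delta}\mathbb P=e^{t\Delta}+\int_t^\infty\nabla\dv e^{s\Delta}\ud s$. The Gaussian bounds for the periodic heat kernel show that $G$ is a convolution kernel satisfying, for $0<t<T$ and $\rho=d(z,0)$,
\[
|G|\le C\rho^{-n-1},\qquad|\nabla G|\le C\rho^{-n-2},\qquad|\partial_tG|\le C\rho^{-n-3}.
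\]
The first bound is integrable and defines $\Gamma$. Let $d=d(z,z')\le1/2$. The points $\zeta$ within distance $4d$ of $z$, and those with time later than $t-2d^2$, contribute at most $Cd$ to $\int|G(z,\zeta)-G(z',\zeta)|\ud\zeta$. By the mean value theorem, the other points contribute at most $Cd\log(1/d)$. This integral is thus at most $Cd^{2/3}$, which proves (ii). For $d\le h_\theta\gamma^3$, it is at most $Ch_\theta^{2/3}\gamma^2$, and the Cauchy--Schwarz inequality gives \eqref{eq:osc} with $\Gamma_\theta=Ch_\theta^{2/3}\Gamma$.

In both cases, $\Gamma$ is integrable and vanishes for $t\le0$. Choose $\Lambda$ with $M\int e^{-\Lambda t}\Gamma\le1/2$. Then $\Gamma'=\sum_{j\ge1}M^{j-1}\Gamma^{*j}$, restricted to $t<T$, is integrable. Iterating the inequality in (i) proves the implication, and the same series solves the linear equation. \qed

\end{document}
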